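\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks[1]

\title{The Effective Sample Size of Q\&A Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asking an annotator about a few classes can be easier than asking for the exact class.
Kawamoto and Uchida formalized this as Q\&A labeling and bounded the resulting classification error.
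In this paper, we replace their bounds by optimal ones.
With $K$ classes and $I$ question items, we show that $n$ Q\&A labels give, up to an absolute constant, the Rademacher bound of $\beta n$ ordinary labels, where $\beta=I/(K-1)$ for which-one-type questions and $\beta=1/(K-1)$ for is-in-type questions.
This holds for every hypothesis class and every bounded Lipschitz loss, without logarithmic factors.
It is a case of a theorem that identifies the effective sample size of any known class-conditional labeling, with a matching lower bound.
For kernel models, minimizing an explicit unbiased loss reduces the earlier factors $K^2/I$ and $K^2/\min(I,K-I)$ to $\sqrt{K/I}$ and $\sqrt K$.
For the worst loss, these rates cannot be improved even if the questions are chosen adaptively.
\end{abstract}

\section{Introduction}

Supervised classification usually relies on ordinary labels, each of which names the class of an instance.
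When there are many classes, it may be easier for an annotator to exclude some of them.
\citet{ishida} studied complementary labels, which exclude one class, and \citet{katsura} and \citet{feng} studied labels that leave a set of candidates.

\citet{ku} gave a concrete procedure for collecting such labels, called Q\&A labeling.
A question generator draws $I$ of the $K$ classes at random.
The annotator says either which of them, if any, is correct (which-one-type), or only whether one of them is correct (is-in-type).
Their main results, Theorems 4 and 6 of that paper, bound the error of empirical risk minimization (ERM) with an unbiased loss.
The complexity terms of these bounds exceed that of ordinary labels by factors of order $K^2/I$ and $K^2/\min(I,K-I)$.
These results establish consistency.
However, they do not tell us how many Q\&A labels are needed in place of one ordinary label, or whether better questions would reduce that number.

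In this paper, we answer both questions.
We attach to every labeling a number $\kappa\ge1$, its label cost.
Our main result (Theorem \ref{thm:main}) is that $n$ labels of cost $\kappa$ suffice for the Rademacher bound of $n/\kappa$ ordinary labels.
A lower bound for every labeling and every hypothesis class (Theorem \ref{thm:every}) shows that $n/\kappa$ is the correct sample size.
For Q\&A labels, $\kappa$ is of order $K/I$ in the which-one-type and of order $K$ in the is-in-type.
For kernel models, we attain the bound by ERM with explicit constants (Theorem \ref{thm:erm}).
We match it in all parameters by a lower bound that allows adaptive questions (Theorem \ref{thm:adaptive}).
Thus uniformly random questions are minimax optimal up to a constant.
This settles, for worst-case Lipschitz losses, the problem of optimizing question class sets raised by \citet{ku}.

Section \ref{sec:related} reviews earlier bounds and the sources of our methods.
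Section \ref{sec:prelim} fixes the setting.
Section \ref{sec:form} defines the label cost and evaluates it for Q\&A labels.
Section \ref{sec:analysis} states the upper and lower bounds, and Section \ref{sec:conclusion} concludes.
The theorems are proved in the Appendices.

\section{Related Work}\label{sec:related}

Most error bounds for set-valued labels come from uniform convergence of an unbiased risk estimator.
This is the method of \citet{ishida} for certain symmetric losses, of \citet{feng} for multiple complementary labels, and of \citet{ku}.
The closest later work is \citet{su}, who study is-in-type questions with a different estimator, under an $n^{-1/2}$ assumption on the complexity.
For $I\le K/2$, their bound carries a factor of order $\sqrt{IK}$.
For bounded $I$ this already agrees with our factor $\sqrt K$, but at $I=K/2$ it is of order $K$.
They leave adaptive, non-uniform and noisy questions for future work.
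For general label corruption, \citet{vanrooyen} give upper bounds through the supremum norm of an unbiased loss and lower bounds through a contraction coefficient.
These two quantities need not match.

Other studies let the learner design the feedback.
\citet{cabannes} build stochastic gradients from membership questions, and \citet{hutton} study such questions in realizable PAC learning with the zero-one loss.
\citet{chua} obtain the tight dependence on $K$ for convex optimization under local label privacy.
Estimation of a single distribution from random subsets is studied by \citet{wangding}.

In contrast, we treat a given labeling, an arbitrary hypothesis class and possibly non-convex losses, without realizability.
Our proofs use several existing ideas.
Estimating each link of a chain by its own robust mean estimator is taken from \citet{bartl}, and our link estimator is a variant of that of \citet{catoni}.
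We combine this with the decomposition theorem for selector processes \citep{talagrand}, which builds on \citet{bl} and \citet{bm}.
\citet{chu} earlier used the Bernoulli decomposition for composite function classes.
The duality between estimator variance and pairs of hard distributions follows \citet{donoho} and \citet{pw}.
Our adaptive lower bound uses the information-trace method of \citet{barnes} and \citet{acharya}.

\section{Preliminary}\label{sec:prelim}

\subsection{Multiclass Classification with Ordinary Labels}
Let $\cY=\{1,\dots,K\}$ with $K\ge2$, and let $(X_i,Y_i)$, $i\le n$, be independent draws from an unknown distribution $P$ on $\cX\times\cY$.
Let $\cF$ be a class of measurable maps $f=(g_1,\dots,g_K):\cX\to\R^K$, and put $\cG_y=\{g_y:f\in\cF\}$.
For measurability, we assume that every member of $\cF$ is a pointwise limit of a sequence from one countable subclass.

A loss $\cL:\R^K\times\cY\to[0,C_L]$ is \emph{admissible} if each $\cL(\cdot,y)$ is $\rho$-Lipschitz in the Euclidean norm.
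A loss with these properties only on the range of $\cF$ can be made admissible by Lipschitz extension and clipping.
The risk and the classification error are
\[
R(f)=\E\,\cL(f(X),Y),\qquad \cE(f)=R(f)-\inf_{f'\in\cF}R(f').
\]
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

With independent uniform signs $\sigma_i$, whose expectation is taken first, let
$\Rad_n(\cG)=\E\sup_{g\in\cG}\frac1n\sum_{i\le n}\sigma_ig(X_i)$.
The sequence $n\Rad_n(\cG)$ is nondecreasing and subadditive, so
\begin{align}
\tfrac12\Rad_n(\cG)\le\Rad_m(\cG)\le\tfrac nm\Rad_n(\cG)\qquad(1\le m\le n).\label{eq:mono}
\end{align}
Let $R_n(f)=\frac1n\sum_i\cL(f(X_i),Y_i)$.
Symmetrization, vector contraction \citep{maurer} and McDiarmid's inequality give the standard bound for ordinary labels: with probability at least $1-\delta$,
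\begin{align}
\sup_{f\in\cF}|R_n(f)-R(f)|\le2\sqrt2\rho\sum_{y\in\cY}\Rad_n(\cG_y)+C_L\sqrt{\frac{\log(2/\delta)}{2n}}.\label{eq:ordinary}
\end{align}

The \emph{kernel model} consists of all $f$ with $g_y(x)=\langle w_y,\Phi(x)\rangle$ and $\|w_y\|\le\Lambda$ for every $y$.
Here $\Phi$ maps into a separable Hilbert space and $\|\Phi(x)\|\le r$.
In this model, $\sum_y\Rad_n(\cG_y)\le Kr\Lambda/\sqrt n$.

\subsection{Generative Model of Q\&A Labels}
Let $1\le I\le K-1$, and let $Q$ be a uniform $I$-subset of $\cY$, independent of $(X,Y)$.
If $Y\notin Q$, the Q\&A label is $S=\cY\setminus Q$.
If $Y\in Q$, it is $S=\{Y\}$ in the which-one-type and $S=Q$ in the is-in-type.

Both are cases of a \emph{uniform set labeling}.
In such a labeling, a size $N\in\{1,\dots,K-1\}$ is drawn independently of $(X,Y)$, and $S$ is then uniform among the $N$-subsets containing $Y$.
Define
\begin{align}
b_s=\frac{K-s}{s(K-1)},\qquad\beta=\E\,b_N.\label{eq:beta}
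\end{align}
In the which-one-type, $N=1$ with probability $I/K$ and $N=K-I$ otherwise, so $\beta=I/(K-1)$.
In the is-in-type, $N=I$ with probability $I/K$ and $N=K-I$ otherwise, so $\beta=1/(K-1)$.
These are the mixing coefficients that describe the receiver's view in Corollaries 1 and 2 of \citet{ku}, although they do not enter the error bounds there.
A set of $j$ complementary labels corresponds to $N=K-j$.

\subsection{Known Error Bounds}
The bounds of \citet{ku} have the form
\begin{align}
\cE(\hat f)\le A\rho\sum_{y\in\cY}\Rad_n(\cG_y)+BC_L\sqrt{\frac{2\log(2/\delta)}{n}}.\label{eq:old}
\end{align}
In the which-one-type, $A=\frac{4\sqrt2K^2(K-1)}{I(2K-I-1)}$ and $B$ is of order $K(K-I)/I$.
In the is-in-type, $A=\frac{\sqrt2K^2(K-1)}{I(K-I)}$ and $B=\frac{K(K-1)}{2\min(I,K-I)}$.
Their statements take $\rho$ to be the Lipschitz coefficient of the unbiased loss.
Since $\cL(\cdot,y)$ is an average of unbiased losses, our $\rho$ can be taken no larger.

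\section{Formulation of the Label Cost}\label{sec:form}

\subsection{General Labelings}
A \emph{labeling} is a known transition matrix $W(z|y)$ from $\cY$ to a finite set $\cZ$.
Given all $(X_i,Y_i)$, the labels $Z_i\sim W(\cdot|Y_i)$ are drawn independently, and the learner observes the pairs $(X_i,Z_i)$.
We omit values $z$ that have probability zero under every class.
This model includes non-uniform question class sets and annotators whose errors depend on the class and the question.

We call $h:\cZ\to\R$ \emph{unbiased} for $v\in\R^K$ if $\E[h(Z)\mid Y=y]=v_y$ for all $y$.
The \emph{label cost} of $W$ is
\begin{align}
\kappa=\sup_{\|v\|_\infty\le1}\ \min_{h\text{ unbiased for }v}\ \max_{y\in\cY}\ \E[h(Z)^2\mid Y=y].\label{eq:kappa}
\end{align}
We have $\kappa\ge1$, with equality for ordinary labels.
The cost is finite exactly when the distributions $W(\cdot|y)$ are linearly independent, that is, when the law of $Z$ determines the law of $Y$.
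Whenever $\kappa$ appears, we assume that it is finite.

\subsection{Q\&A Labelings}
For $v\in\R^K$, let $\bar v$ be the average of $v$ over $\cY$, and let $v_S$ be its average over $S$.

\begin{theorem}\label{thm:cost}
For every uniform set labeling, the function
\[
h_v(S)=\bar v+\frac{v_S-\bar v}{\beta}
\]
is unbiased for $v$, and $\E[h_v(S)^2\mid Y=y]\le4\|v\|_\infty^2/\beta$ for all $y$.
Moreover, $\frac{2}{3\beta}\le\kappa\le\frac4\beta$.
\end{theorem}

Taking $v=\cL(u,\cdot)$ gives $R(f)=\E\,\widehat\cL(f(X),S)$, where
\begin{align}
\widehat\cL(u,S)=\frac1{\beta|S|}\sum_{y\in S}\cL(u,y)-\frac{1-\beta}{\beta K}\sum_{y\in\cY}\cL(u,y).\label{eq:loss}
\end{align}
When $|S|$ is constant, this is the loss of \citet{feng}.
For Q\&A labels, it differs from the loss of \citet{ku} by averaging over $S$ instead of summing.
Large sets, which say little about the class, therefore receive less weight.

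\subsection{Adaptive Question Generators}
We extend $\beta$ to all labelings by
\begin{align}
\beta(W)=\frac1{K-1}\left(\sum_{z}\frac{\sum_yW(z|y)^2}{\sum_yW(z|y)}-1\right).\label{eq:trace}
\end{align}
For a uniform set labeling, the sum over $z$ is $\sum_s\Pr\{N=s\}\binom Ks/\binom{K-1}{s-1}=\E[K/N]$.
Hence Eqs.\ \eqref{eq:beta} and \eqref{eq:trace} agree.
Each summand is at most one, so any question with at most $a$ possible answers has $\beta(W)\le(a-1)/(K-1)$.

An \emph{adaptive generator of level $\beta$} chooses, for $i=1,\dots,n$, a labeling $W_i$ with $\beta(W_i)\le\beta$, and receives $Z_i\sim W_i(\cdot|Y_i)$.
The choice may depend on all $n$ instances, the earlier answers and an independent random seed.
The learner sees all of this information.
Every strategy for which-one-type questions with $I$ items has level $I/(K-1)$.
Every strategy for yes/no questions about the class has level $1/(K-1)$.

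\section{Analysis}\label{sec:analysis}

\subsection{Upper Bounds}
The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $W$ be a labeling of cost $\kappa$, and put $m=\lceil n/\kappa\rceil$.
For every class $\cF$, admissible loss and $\delta\in(0,1)$, there is a learner with output $\hat f\in\cF$ such that, for every $P$, with probability at least $1-\delta$,
\begin{align}
\cE(\hat f)\le C\left(\rho\sum_{y\in\cY}\Rad_m(\cG_y)+C_L\sqrt{\frac{\log(2/\delta)}{m}}\right).\label{eq:main}
\end{align}
For a uniform set labeling, the same holds with $m=\lceil\beta n\rceil$.
\end{theorem}

The right-hand side is the ordinary bound \eqref{eq:ordinary} at sample size $m$, for the same distribution of instances.
If the complexities decay as $n^{-\alpha}$ with $0<\alpha\le1/2$, the labeling multiplies the first term by $\kappa^\alpha$.
For rich classes, where $\alpha<1/2$, this is smaller even than the standard deviation $\sqrt\kappa$ of the estimators in Eq.\ \eqref{eq:kappa}.

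The learner in Theorem \ref{thm:main} accepts some bias.
It splits the losses on the sample into a part suited to chaining, which it estimates link by link, and a small remainder, which it ignores.
We do not claim that it is computationally efficient.
For the kernel model, ERM with the loss \eqref{eq:loss} is enough.

\begin{theorem}\label{thm:erm}
Consider a uniform set labeling, an admissible loss and the kernel model.
Let $\hat f$ be a measurable minimizer of $\widehat R(f)=\frac1n\sum_i\widehat\cL(f(X_i),S_i)$.
For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\hat f)\le\frac{16\rho Kr\Lambda+5C_L\sqrt{\log(1/\delta)}}{\sqrt{\beta n}}.
\]
\end{theorem}

\subsection{Lower Bounds}
Let $\overline\Rad_m(\cG)=\sup_{x_1,\dots,x_m}\E\sup_{g\in\cG}\frac1m\sum_j\sigma_jg(x_j)$.
This is at least $\Rad_m(\cG)$ for every $P$.

\begin{theorem}\label{thm:every}
For every labeling of cost $\kappa$, there is $v\in[-1,1]^K$ with the following property.
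Let $\cF$ be any class, let $\phi:\R^K\to[-C_L/2,C_L/2]$ be $\rho$-Lipschitz, and consider the admissible loss $\cL(u,y)=C_L/2-v_y\phi(u)$.
For every $n$ and every possibly randomized learner with output in $\cF$, there is $P$ under which, with probability at least $2^{-9}$,
\[
\cE(\hat f)\ge2^{-15}\,\overline\Rad_m(\phi\circ\cF),\qquad m=\lceil n/\kappa\rceil.
\]
\end{theorem}

For this loss, Theorem \ref{thm:main} applies to the scores $(\phi\circ f,0,\dots,0)$ with Lipschitz coefficient one.
At confidence $\delta=2^{-10}$, it gives the upper bound $C(\overline\Rad_m(\phi\circ\cF)+C_L/\sqrt m)$.
Suppose that two members of $\phi\circ\cF$ differ by at least $cC_L$ at some point.
Repeating that point $m$ times shows that the first term absorbs the second.
The minimax error over learners with output in $\cF$ is then of exact order $\overline\Rad_{\lceil n/\kappa\rceil}(\phi\circ\cF)$, for every labeling and every such class.

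The next theorem shows that the sum over all $K$ classes and the confidence term are also necessary, and that adaptive questions do not remove them.

\begin{theorem}\label{thm:adaptive}
Consider the kernel model with $0<C_L\le\rho r\Lambda\sqrt K$.
Suppose that $\cX$ contains $d=\lfloor K(\rho r\Lambda/C_L)^2\rfloor$ points whose features are orthogonal and have norm $r$.
There is an admissible loss with the following property.
For every $n$, $\beta\in(0,1]$, $\delta\in(0,1/8]$, adaptive generator of level $\beta$ and learner, there is $P$ under which, with probability greater than $\delta$,
\begin{align}
\cE(\hat f)\ge c\min\left\{C_L,\ \frac{\rho Kr\Lambda+C_L\sqrt{\log(1/\delta)}}{\sqrt{\beta n}}\right\}.\label{eq:lower}
\end{align}
The learner may be randomized, and its output need not belong to $\cF$.
\end{theorem}

The restriction on $C_L$ is natural, since a $\rho$-Lipschitz function varies by at most $2\rho r\Lambda\sqrt K$ over the range of the model.
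The condition on $\cX$ holds, for example, for the linear kernel on a ball of radius $r$ in dimension at least $d$.

Under the conditions of Theorem \ref{thm:adaptive}, consider the infimum of the errors that a learner can guarantee, for all $P$, with probability at least $1-\delta$.
Let $\cE^*$ be its supremum over admissible losses.
The next two corollaries follow by substituting the values of $\beta$ into Theorems \ref{thm:main}, \ref{thm:erm} and \ref{thm:adaptive}.

\subsection{Which-one-type Q\&A Labeling}
\begin{corollary}
For which-one-type labels, Eq.\ \eqref{eq:main} holds with $m=\lceil In/(K-1)\rceil$, and
\[
\cE^*\asymp\min\left\{C_L,\ \sqrt{\frac{K}{In}}\Bigl(\rho Kr\Lambda+C_L\sqrt{\log(1/\delta)}\Bigr)\right\}.
\]
The order is unchanged if the $I$ question items may be chosen adaptively.
\end{corollary}

By Eq.\ \eqref{eq:mono}, the coefficient $A\asymp K^2/I$ in Eq.\ \eqref{eq:old} is reduced to at most $CK/I$ for every class.
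For the kernel model, the coefficient of $\rho Kr\Lambda/\sqrt n$ becomes $16\sqrt{(K-1)/I}$.
When $K=10$ and $I=3$, this is about $28$, compared with $A\approx106$.

\subsection{Is-in-type Q\&A Labeling}
\begin{corollary}
For is-in-type labels and every $I$, Eq.\ \eqref{eq:main} holds with $m=\lceil n/(K-1)\rceil$, and
\[
\cE^*\asymp\min\left\{C_L,\ \sqrt{\frac{K}{n}}\Bigl(\rho Kr\Lambda+C_L\sqrt{\log(1/\delta)}\Bigr)\right\}.
\]
The order is unchanged if the yes/no questions may be chosen adaptively.
\end{corollary}

The worst-case rate therefore does not depend on $I$, whereas Eq.\ \eqref{eq:old} is smallest at $I=K/2$.
This is compatible with the experiments of \citet{ku}, which use the mean absolute error $2(1-u_y)$ on probability vectors $u$.
A given wrong class is excluded from $S$ with probability $p=2I(K-I)/(K(K-1))$.
Hence $(2/p)\sum_{y\notin S}u_y$ is unbiased for that particular loss, with second moment at most $4/p$.
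This bound is smallest at $I=K/2$.

Table \ref{tab} summarizes the comparison, including the case of complementary labels.

\begin{table}[ht]\centering
\caption{Order of the factor that the labeling places in front of an $n^{-1/2}$ complexity term. Here $I_0=\min(I,K-I)$.}\label{tab}
\smallskip
\begin{tabular}{l|l|l}\hline
Labeling & Earlier upper bounds & Optimal factor\\\hline
Which-one-type & $K^2/I$ \citep{ku} & $\sqrt{K/I}$\\
Is-in-type & $K^2/I_0$ \citep{ku} & $\sqrt K$\\
 & $\sqrt{I_0K}$ \citep{su} & \\
$j$ complementary labels & $K^2/j$ \citep{feng} & $\sqrt{K(K-j)/j}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We showed that, for bounded Lipschitz losses, a labeling of cost $\kappa$ acts on the Rademacher bound by dividing the sample size by $\kappa$.
One ordinary label corresponds to about $K/I$ which-one-type labels or about $K$ is-in-type labels.
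For kernel models, an explicit unbiased loss attains the optimal rate, and adaptive questions improve it by at most a constant factor.
Our lower bounds concern specially constructed losses, and the one in Theorem \ref{thm:adaptive} is not convex.
Particular losses may allow smaller errors.
It remains to find an efficient learner for Theorem \ref{thm:main} and to treat labelings that must be estimated from data.

\section*{Appendix A: Upper Bounds}

\subsection*{Results Used in the Proofs}
For a subset $U$ of a normed space, let
\[
\gamma_2(U)=\inf\sup_{u\in U}\sum_{s\ge0}2^{s/2}\dist(u,U_s),
\]
where the infimum is over nonempty $U_s\subset U$ with $|U_0|=1$ and $|U_s|\le2^{2^s}$.
For a subset $A$ of a Euclidean space, let $w(A)=\E\sup_{a\in A}\langle G,a\rangle$, where $G$ is standard Gaussian.
Besides textbook inequalities, we use the following published results.

\begin{description}
\item[(F1) Majorizing measures] \citep[Theorem 2.10.1]{talagrand}.
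In Euclidean space, $\gamma_2(A)\asymp w(A)$.

\item[(F2) Selector decomposition] \citep[Theorem 11.12.1]{talagrand}.
Let $\zeta_i$ be independent Bernoulli variables with mean $\theta\in(0,1/2]$.
Let $T\subset\R^n$ be finite with $0\in T$, and put $\Sigma=\E\sup_{t\in T}|\sum_i(\zeta_i-\theta)t_i|$.
Then $T\subset A+B$ for sets satisfying
\[
\gamma_2(A)\le C\Sigma/\sqrt\theta,\qquad\E\sup_{b\in B}\sum_i\zeta_i|b_i|\le C\Sigma.
\]

\item[(F3) Vector contraction] \citep{maurer}.
Let $\psi_i$ be real-valued and $\phi_i$ be $\R^K$-valued functions on a countable set, with $|\psi_i(f)-\psi_i(f')|\le\|\phi_i(f)-\phi_i(f')\|_2$.
Then $\E\sup_f\sum_i\sigma_i\psi_i(f)\le\sqrt2\,\E\sup_f\sum_{i,y}\sigma_{iy}\phi_i(f)_y$.

\item[(F4) Sampling without replacement] (\citealp[Theorem 4]{hoeffding}; for vectors, \citealp{gross}).
The expectation of a convex function of the sum of $t$ draws from a finite population of vectors is no larger without replacement than with replacement.

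\item[(F5) Concentration] \citep{bousquet}.
Let $\Gamma$ be the supremum of the empirical means, on $n$ i.i.d.\ observations, of a countable class of centered functions with absolute values at most $b$ and variances at most $V$.
With probability at least $1-e^{-\tau}$, $\Gamma\le2\E\Gamma+\sqrt{2V\tau/n}+4b\tau/(3n)$.

\item[(F6) Khintchine--Kahane inequality] \citep{lo}.
For every seminorm on $\R^m$ and a uniform sign vector $\sigma$, $\E\|\sigma\|^2\le2(\E\|\sigma\|)^2$.
In particular, $\E|\sigma_1+\dots+\sigma_k|\ge\sqrt{k/2}$.
\end{description}

By (F1) and Jensen's inequality, the sets in (F2) satisfy
\begin{align}
w(A)\le C\Sigma/\sqrt\theta,\qquad\sup_{b\in B}\|b\|_1\le C\Sigma/\theta.\label{eq:dec}
\end{align}
Both quantities are monotone in the set, so we may take $A$ and $B$ finite in Eq.\ \eqref{eq:dec}.

\subsection*{Proof of Theorem \ref{thm:cost}}
By homogeneity, assume $\|v\|_\infty\le1$.
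Condition on $Y=y$ and $N=s$.
Let $v_{-y}$ be the average of $v$ over $\cY\setminus\{y\}$, and put
\begin{align}
D_v=\frac1s\sum_{j\in S\setminus\{y\}}(v_j-v_{-y})=-\frac1s\sum_{j\notin S}(v_j-v_{-y}).\label{eq:D}
\end{align}
Since $v_{-y}-\bar v=-(v_y-\bar v)/(K-1)$, we have $v_S-\bar v=b_s(v_y-\bar v)+D_v$.
With $\omega=b_N/\beta$, this gives
\begin{align}
h_v(S)=\bar v+\omega(v_Y-\bar v)+D_v/\beta.\label{eq:split}
\end{align}

By Eq.\ \eqref{eq:D}, $sD_v$ is, up to sign, a sum of $t_s=\min(s-1,K-s)$ draws without replacement from a centered population of variance at most one.
Thus $D_v$ has conditional mean zero and conditional variance at most $t_s/s^2$.
As $\E\omega=1$, the function $h_v$ is unbiased.

Next, $\max(s-1,K-s)\ge(K-1)/2$ implies $t_s\le2s(s-1)b_s$.
Also $b_s\le1/s$.
Hence $4b_s^2+t_s/s^2\le(2+2/s)b_s\le4b_s$, and
\begin{align}
4\E\omega^2+\beta^{-2}\E[t_N/N^2]\le4/\beta.\label{eq:moments}
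\end{align}
It follows that
\[
\E[h_v(S)^2\mid Y=y]\le v_y^2+(\E\omega^2-1)(v_y-\bar v)^2+\beta^{-2}\E[t_N/N^2]\le4/\beta-3.
\]
This proves the moment bound and $\kappa\le4/\beta$.

For the lower bound, let $v$ have $\lfloor K/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero if $K$ is odd.
Let $Y$ be uniform and put $a=\E v_Y^2\ge2/3$.
Then $\E[v_Y\mid S]=v_S$ and $\E[v_S\mid Y]=\beta v_Y$, so $\E v_S^2=\E[v_Sv_Y]=\beta a$.
Every $h$ unbiased for $v$ satisfies $\E[h(S)v_S]=\E[h(S)v_Y]=a$.
The Cauchy--Schwarz inequality gives $\E h(S)^2\ge a/\beta\ge2/(3\beta)$.
\qed

\subsection*{Proof of Theorem \ref{thm:main}}
A \emph{table} is a sequence $t=(t_1,\dots,t_n)$ of vectors in $\R^K$.
For $q\in\{1,2\}$ and $\mathbf y\in\cY^n$, write
\[
\|t\|_{(q)}=\Bigl(\sum_i\|t_i\|_\infty^q\Bigr)^{1/q},\qquad t[\mathbf y]=\sum_it_{i,y_i}.
\]
Let $\mathbb T$ be the set of tables with entries in $[0,C_L]$.
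For a finite nonempty $T\subset\mathbb T$, define
\[
\Psi(T)=\inf_U\Bigl\{\sqrt\kappa\,\gamma_2(U)+\max_{t\in T}\min_{u\in U}\|t-u\|_{(1)}\Bigr\}.
\]
Here $U$ ranges over finite nonempty subsets of $\mathbb T$, and $\gamma_2$ is taken in the norm $\|\cdot\|_{(2)}$.

\begin{lemma}\label{lem:chain}
For every such $T$ and $\delta\in(0,1)$, there are functions $e_t:\cZ^n\to\R$, $t\in T$, with the following property.
For every $\mathbf y\in\cY^n$, if $Z_i\sim W(\cdot|y_i)$ independently, then with probability at least $1-\delta$,
\[
\max_{t\in T}\bigl|e_t(Z_1,\dots,Z_n)-t[\mathbf y]\bigr|\le C\Bigl(\Psi(T)+C_L\sqrt{\kappa n\log(4/\delta)}\Bigr).
\]
\end{lemma}

\begin{proof}
First, we estimate $a[\mathbf y]$ for a single nonzero table $a$.
By Eq.\ \eqref{eq:kappa}, there are functions $h_i$ unbiased for $a_i$ such that $\sum_i\E h_i(Z_i)^2\le V:=\kappa\|a\|_{(2)}^2$ for every $\mathbf y$.
Let $\psi(x)=\max(-1,\min(x,1))$.
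For $\tau>0$, put $\lambda=\sqrt{\tau/V}$ and
\[
M_\tau(a)=\frac1\lambda\sum_i\psi(\lambda h_i(Z_i)),\qquad M_\tau(0)=0.
\]
The function $\psi$ is odd, and $e^{\psi(x)}\le1+x+x^2$ for all real $x$.
By independence, $\E\exp(\pm\lambda M_\tau(a))\le\exp(\pm\lambda a[\mathbf y]+\lambda^2V)$.
Markov's inequality gives
\begin{align}
\Pr\bigl\{|M_\tau(a)-a[\mathbf y]|>2\sqrt{\kappa\tau}\,\|a\|_{(2)}\bigr\}\le2e^{-\tau}.\label{eq:link}
\end{align}

Next, choose $U$ and subsets $U_s$ that attain $\Psi(T)$ within an additive error $C_L$.
Let $\pi_su$ be a point of $U_s$ nearest to $u$.
Since $U$ is finite and the chaining sums converge, $\pi_su=u$ for all large $s$.
Let $s_0$ be the least integer with $2^{s_0}\ge\log(4/\delta)$, so that $s_0\ge1$, and put $\tau_s=3\cdot2^s$.
For $t\in T$, take $u\in U$ nearest to $t$ in $\|\cdot\|_{(1)}$, and set
\[
e_t=M_{\tau_{s_0}}(\pi_{s_0}u)+\sum_{s>s_0}M_{\tau_s}(\pi_su-\pi_{s-1}u).
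\]
None of these choices depends on $\mathbf y$.

At level $s$, at most $2^{2^{s+1}}\le e^{2\cdot2^s}$ different tables occur.
The probability that the event in Eq.\ \eqref{eq:link} occurs for any of them, at any level, is at most $\sum_{s\ge s_0}2e^{-2^s}\le4e^{-2^{s_0}}\le\delta$.
If it occurs for none, the triangle inequality gives, for every $t$,
\[
|e_t-t[\mathbf y]|\le\|t-u\|_{(1)}+2\sqrt{3\kappa}\Bigl(2^{s_0/2}C_L\sqrt n+(1+\sqrt2)\sum_{s\ge0}2^{s/2}\dist(u,U_s)\Bigr).
\]
The lemma follows from $2^{s_0}\le2\log(4/\delta)$.
\end{proof}

If $n<\kappa$, then $m=1$ and Eq.\ \eqref{eq:main} follows from $\cE\le C_L$.
We therefore assume $n\ge\kappa$, so that $m\le2n/\kappa$.
We may also assume that each $\Rad_m(\cG_y)$ is finite.
Replace $\cF$ by its countable dense subclass, which has the same infimal risk, and fix an enumeration of it.

Let $t^f$ be the table whose $(i,y)$ entry is $\cL(f(X_i),y)$ rounded down to a multiple of $C_L/n$.
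Put $T_X=\{t^f:f\in\cF\}$.
This is a measurable random subset of a fixed finite set, and it depends only on the instances.

\begin{lemma}\label{lem:psi}
With probability at least $1-\delta$,
\[
\Psi(T_X)\le C\rho n\sum_y\Rad_m(\cG_y)+C_L+C_L\sqrt{n\log(1/\delta)/2}.
\]
\end{lemma}

\begin{proof}
Changing one instance moves each $t^f$ by at most $C_L$ in $\|\cdot\|_{(1)}$.
Keeping $U$ fixed in the definition of $\Psi$, we see that $\Psi(T_X)$ changes by at most $C_L$.
By McDiarmid's inequality, it suffices to bound $\E\Psi(T_X)$.

Put $\theta=m/(2n)$, so that $\theta\le\min(1/2,1/\kappa)$, and let $\zeta_i$ be as in (F2).
Fix $f^0=(g_1^0,\dots,g_K^0)\in\cF$.
Conditionally on the instances, define
\[
\Sigma_y=\E_\zeta\sup_{g\in\cG_y}\Bigl|\sum_i(\zeta_i-\theta)(g-g_y^0)(X_i)\Bigr|.
\]
Choose a finite $\cF'\subset\cF$ that contains $f^0$ and produces every table in $T_X$.
Apply Eq.\ \eqref{eq:dec} to each of the $K$ scores.
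We obtain finite sets $A_y\subset\R^n$ with $w(A_y)\le C\Sigma_y/\sqrt\theta$ such that every $f\in\cF'$ can be written as
\[
g_y(X_i)=g_y^0(X_i)+a_{iy}+b_{iy},\qquad(a_{iy})_i\in A_y,\qquad\sum_i|b_{iy}|\le C\Sigma_y/\theta.
\]

Let $A=\prod_yA_y\subset\R^{n\times K}$, so that $w(A)=\sum_yw(A_y)$.
For $a\in A$ with rows $a_i$, let $u(a)\in\mathbb T$ have entries $\cL(f^0(X_i)+a_i,y)$.
The map $a\mapsto u(a)$ is $\rho$-Lipschitz from the Euclidean norm to $\|\cdot\|_{(2)}$.
Thus (F1) and $\kappa\le1/\theta$ show that $U=u(A)$ satisfies
\[
\sqrt\kappa\,\gamma_2(U)\le\sqrt\kappa\,\rho\,\gamma_2(A)\le C\rho\sum_y\Sigma_y/\theta.
\]
For the decomposition of $f\in\cF'$ above, including the rounding error,
\[
\|t^f-u(a)\|_{(1)}\le C_L+\rho\sum_{i,y}|b_{iy}|\le C_L+C\rho\sum_y\Sigma_y/\theta.
\]
Therefore $\Psi(T_X)\le C_L+C\rho\sum_y\Sigma_y/\theta$.

Finally, symmetrization and $0\in\cG_y-g_y^0$ give
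\[
\Sigma_y\le2\E_{\zeta,\sigma}\sup_{g\in\cG_y}\Bigl|\sum_i\sigma_i\zeta_i(g-g_y^0)(X_i)\Bigr|\le4\E_{\zeta,\sigma}\sup_{g\in\cG_y}\sum_i\sigma_i\zeta_ig(X_i).
\]
Write $\varphi(j)=j\Rad_j(\cG_y)$, with $\varphi(0)=0$, and $J=\sum_i\zeta_i$.
Averaging over the instances yields $\E\Sigma_y\le4\E\varphi(J)$.
Monotonicity and subadditivity give $\varphi(J)\le(J/m+1)\varphi(m)$, and $\E J=m/2$.
Hence $\E\Sigma_y\le6m\Rad_m(\cG_y)=12\theta n\Rad_m(\cG_y)$, which proves the lemma.
\end{proof}

For each possible value of $T_X$, fix the estimators of Lemma \ref{lem:chain} with confidence parameter $\delta/3$.
The learner returns the first $f$ in the enumeration that minimizes $e_{t^f}$.
A minimizer exists because $T_X$ is finite.

Apply Lemma \ref{lem:chain} conditionally on all $(X_i,Y_i)$, and apply Lemma \ref{lem:psi} and Eq.\ \eqref{eq:ordinary}, each with $\delta/3$.
We have $|t^f[(Y_i)_i]/n-R_n(f)|\le C_L/n$, $\kappa/n\le2/m$ and $\Rad_n\le2\Rad_m$.
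Consequently, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}\Bigl|\frac{e_{t^f}}n-R(f)\Bigr|\le C\left(\rho\sum_y\Rad_m(\cG_y)+C_L\sqrt{\frac{\log(2/\delta)}m}\right).
\]
The error $\cE(\hat f)$ is at most twice the left-hand side, which proves Eq.\ \eqref{eq:main}.

For a uniform set labeling, let $m'=\lceil\beta n\rceil$.
Theorem \ref{thm:cost} gives $m\ge m'/4$.
Then $\Rad_m\le4\Rad_{m'}$ by Eq.\ \eqref{eq:mono}, so $m$ may be replaced by $m'$.
\qed

\subsection*{Proof of Theorem \ref{thm:erm}}
For fixed instances, numbers $a_i$, and independent centered variables $\xi_{iy}$ of variance one, the kernel model satisfies
\begin{align}
\E\sup_f\sum_{i,y}a_i\xi_{iy}g_y(X_i)=\Lambda\sum_y\E\Bigl\|\sum_ia_i\xi_{iy}\Phi(X_i)\Bigr\|\le Kr\Lambda\Bigl(\sum_ia_i^2\Bigr)^{1/2}.\label{eq:kernel}
\end{align}
By Eq.\ \eqref{eq:split}, $\widehat\cL(u,S_i)=H_i(u)+D_i(u)/\beta$.
Here $D_i(u)$ is the term \eqref{eq:D} for $v=\cL(u,\cdot)$, and
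\[
H_i(u)=\frac{1-\omega_i}K\sum_y\cL(u,y)+\omega_i\cL(u,Y_i).
\]

First, $\E H_i(f(X_i))=R(f)$.
The function $H_i$ has Lipschitz coefficient at most $\rho(|1-\omega_i|+\omega_i)$, and $\E(|1-\omega|+\omega)^2\le4\E\omega^2$.
Symmetrization, (F3), Eq.\ \eqref{eq:kernel} and Jensen's inequality give
\begin{align}
\E\sup_f\Bigl(R(f)-\frac1n\sum_iH_i(f(X_i))\Bigr)\le2\sqrt2\rho Kr\Lambda\sqrt{4\E\omega^2/n}.\label{eq:H}
\end{align}

Next, condition on all $(X_i,Y_i,N_i)$.
The supremum of $-\sum_iD_i(f(X_i))$ is convex in the vector that counts the $t_{N_i}$ classes drawn for instance $i$.
Applying (F4) for each $i$ in turn, we replace these draws by independent uniform elements $U_{ij}$ of $\cY\setminus\{Y_i\}$.
We then symmetrize, at a factor $2$, and replace signs by standard Gaussians $G_{ij}$, at a factor $\sqrt{\pi/2}$.
This gives
\[
\E\sup_f\Bigl(-\sum_iD_i(f(X_i))\Bigr)\le\sqrt{2\pi}\,\E\sup_f\sum_i\sum_{j\le t_{N_i}}\frac{G_{ij}}{N_i}\cL(f(X_i),U_{ij}).
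\]
Given the $U_{ij}$, this Gaussian process has increment variances at most $\rho^2\sum_i(t_{N_i}/N_i^2)\|f(X_i)-f'(X_i)\|_2^2$.
Apply the Sudakov--Fernique inequality and Eq.\ \eqref{eq:kernel}, and remove the conditioning:
\begin{align}
\E\sup_f\Bigl(-\frac1{\beta n}\sum_iD_i(f(X_i))\Bigr)\le\sqrt{2\pi}\rho Kr\Lambda\sqrt{\frac{\E[t_N/N^2]}{\beta^2n}}.\label{eq:Dsup}
\end{align}
Equations \eqref{eq:H}, \eqref{eq:Dsup} and \eqref{eq:moments}, with the Cauchy--Schwarz inequality, yield
\[
\E\sup_f(R(f)-\widehat R(f))\le\frac{2\sqrt{8+2\pi}\,\rho Kr\Lambda}{\sqrt{\beta n}}\le\frac{8\rho Kr\Lambda}{\sqrt{\beta n}}.
\]

A risk minimizer $f^*$ exists by weak compactness.
Put $\Gamma=\sup_f\{R(f)-R(f^*)-\widehat R(f)+\widehat R(f^*)\}$.
Then $\cE(\hat f)\le\Gamma$ and $\E\Gamma=\E\sup_f(R(f)-\widehat R(f))$.
The difference $\widehat\cL(f(x),S)-\widehat\cL(f^*(x),S)$ equals $h_v(S)$ for a vector $v$ with $\|v\|_\infty\le C_L$.
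By Theorem \ref{thm:cost}, (F5) applies with $V=4C_L^2/\beta$ and $b=4C_L/\beta$.
Writing $\epsilon=\sqrt{\log(1/\delta)/(\beta n)}$, we obtain, with probability at least $1-\delta$,
\[
\cE(\hat f)\le\frac{16\rho Kr\Lambda}{\sqrt{\beta n}}+C_L\Bigl(2\sqrt2\,\epsilon+\frac{16}3\epsilon^2\Bigr).
\]
If $\epsilon\le1/5$, the last term is at most $5C_L\epsilon$.
Otherwise the theorem follows from $\cE\le C_L$.
\qed

\section*{Appendix B: Lower Bounds}

\subsection*{Proof of Theorem \ref{thm:every}}
For $\mu\in\R^K$, write $\mu W(z)=\sum_y\mu_yW(z|y)$.
For a strictly positive probability vector $p$, let $\chi(p,\mu)=\sum_z(\mu W(z))^2/pW(z)$.

\begin{lemma}\label{lem:dual}
There are a strictly positive probability vector $p^0$ and a vector $\nu$ such that
\[
\sum_y\nu_y=0,\qquad|\nu_y|\le p_y^0,\qquad\|\nu\|_1=\tfrac12,\qquad\chi(p^0,\nu)\le4/\kappa.
\]
\end{lemma}

\begin{proof}
If $\kappa<8$, take $\nu=(1/4,-1/4,0,\dots,0)$ and $p_y^0=1/(2K)+|\nu_y|$.
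Then $\chi(p^0,\nu)\le\sum_z|\nu W(z)|\le1/2\le4/\kappa$.
We now assume $\kappa\ge8$.

We claim that $\chi(p,\mu)\le2/\kappa$ for some positive $p$ and some $\mu$ with $\|\mu\|_1=1$.
Otherwise, $\|\mu\|_1^2\le(\kappa/2)\chi(p,\mu)$ for all $\mu$ and all positive $p$.
Fix $v$ with $\|v\|_\infty\le1$.
The linear functional $\mu W/pW\mapsto\langle\mu,v\rangle$ is then well defined on a subspace of $L_2(pW)$, with norm at most $\sqrt{\kappa/2}$.
Its Riesz representative $h$ is unbiased for $v$ and satisfies $\sum_yp_y\E[h^2\mid Y=y]\le\kappa/2$.
For an arbitrary probability vector $p$, applying this to $(3p_y/4+1/(4K))_y$ gives an unbiased $h$ with $\sum_yp_y\E[h^2\mid Y=y]\le2\kappa/3$.
This expression is convex in $h$ and linear in $p$, and the simplex is compact.
The minimax theorem therefore gives $\min_h\max_y\E[h^2\mid Y=y]\le2\kappa/3$.
Since $v$ was arbitrary, this contradicts Eq.\ \eqref{eq:kappa} and proves the claim.

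Take such $p$ and $\mu$, and put $s=\sum_y\mu_y$ and $\mu'=\mu-sp$.
Then $0\le\chi(p,\mu')=\chi(p,\mu)-s^2$.
Thus $|s|\le1/2$ and $\|\mu'\|_1\ge1/2$.
Set $\nu=\mu'/(2\|\mu'\|_1)$ and $p_y^0=p_y/2+|\nu_y|$.
The first three properties hold by construction, and $\chi(p^0,\nu)\le2\chi(p,\mu')\le4/\kappa$.
\end{proof}

Let $v_y=\nu_y/p_y^0$.
Then $\langle p^0,v\rangle=0$, and $a:=\langle\nu,v\rangle\ge\|\nu\|_1^2=1/4$ by the Cauchy--Schwarz inequality.
Write $\cG=\phi\circ\cF$ and $\bar\varphi(j)=j\overline\Rad_j(\cG)$, with $\bar\varphi(0)=0$.
We may assume $\bar\varphi(m)>0$.

We first recall a standard repetition argument.
Repeating each of $j$ points $k$ times, and applying Jensen's inequality to the absolute values of the block sums of signs, gives $\bar\varphi(jk)\ge\sqrt{k/2}\,\bar\varphi(j)$ by (F6).
Since $\bar\varphi$ is nondecreasing, the choice $k=\lfloor m/j\rfloor$ yields
\begin{align}
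\bar\varphi(j)\le2\sqrt{j/m}\,\bar\varphi(m)\qquad(0\le j\le m).\label{eq:repeat}
\end{align}

Choose $x_1,\dots,x_m$, not necessarily distinct, with $\E\sup_g\sum_j\sigma_jg(x_j)\ge\bar\varphi(m)/2$.
Put $\eta=2^{-10}$.
For $\sigma\in\{\pm1\}^m$, define $P_\sigma$ by drawing $J$ uniformly from $\{1,\dots,m\}$, setting $X=x_J$, and drawing $Y$ from $p^0+\eta\sigma_J\nu$.
We reveal the indices $J_i$ to the learner, which can only help it.
With $\hat g=\phi\circ\hat f$,
\[
\cE(\hat f)=\frac{\eta a}m\Delta,\qquad\Delta=\sup_{g\in\cG}\sum_j\sigma_jg(x_j)-\sum_j\sigma_j\hat g(x_j)\ge0.
\]

Let $\sigma$ be uniform, and let $\xi_j$ be the posterior mean of $\sigma_j$ given the data.
Conditionally on the indices, the $\xi_j$ are independent, centered and bounded by one.
Let $q_\pm=(p^0\pm\eta\nu)W$.
Their squared Hellinger distance satisfies
\[
H^2:=\sum_z\bigl(\sqrt{q_+(z)}-\sqrt{q_-(z)}\bigr)^2\le2\eta^2\chi(p^0,\nu)\le8\eta^2/\kappa.
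\]
If index $j$ occurs $n_j$ times, the conditional mean of $|\xi_j|$ is $\TV(q_+^{\otimes n_j},q_-^{\otimes n_j})\le\sqrt{n_jH^2}$.
Since $\E n_j=n/m\le\kappa$, we obtain $\E|\xi_j|\le\sqrt8\,\eta\le2^{-8}$.

Let $M_t=\#\{j:|\xi_j|>t\}$, and let $\sigma'_j$ be fresh signs.
We use conditional symmetrization, the identity $|\xi_j|=\int_0^1\mathbf 1\{|\xi_j|>t\}\,dt$, Eq.\ \eqref{eq:repeat} and Jensen's inequality:
\begin{align*}
\E\sum_j\sigma_j\hat g(x_j)
&\le\E\sup_g\sum_j\xi_jg(x_j)\le2\E\sup_g\sum_j\sigma'_j|\xi_j|g(x_j)\\
&\le2\int_0^1\E\bar\varphi(M_t)\,dt\le4\bar\varphi(m)\Bigl(\frac1m\sum_j\E|\xi_j|\Bigr)^{1/2}\le\frac{\bar\varphi(m)}4.
\end{align*}
Therefore $\E\Delta\ge\bar\varphi(m)/4$.

On the other hand, $\Delta\le\sup_{g,g'\in\cG}\sum_j\sigma_j(g-g')(x_j)$.
This is a seminorm of $\sigma$ with mean at most $2\bar\varphi(m)$, so $\E\Delta^2\le8\bar\varphi(m)^2$ by (F6).
The Paley--Zygmund inequality gives $\Pr\{\Delta\ge\bar\varphi(m)/8\}\ge2^{-9}$.
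This probability is an average over $\sigma$, so the same inequality holds for some fixed $\sigma$.
The theorem follows from $\eta a/8\ge2^{-15}$.
\qed

\subsection*{Proof of Theorem \ref{thm:adaptive}}
\paragraph{The loss.}
Put $k=\lfloor K/2\rfloor\ge K/3$ and $\ell=C_L/6$.
A Euclidean ball of radius $\sqrt K/3$ in $\R^K$ has volume at most $(\sqrt{2\pi e}/3)^K$.
A maximal $(\sqrt K/3)$-separated subset of $[-1,1]^K$ therefore has at least $(6/\sqrt{2\pi e})^K\ge2^k$ points.
Scaling by $r\Lambda/\sqrt d$, we obtain points $u_s$, $s\in\{\pm1\}^k$, with
\[
\|u_s\|_\infty\le\frac{r\Lambda}{\sqrt d},\qquad\|u_s-u_{s'}\|_2\ge\frac{r\Lambda\sqrt K}{3\sqrt d}\ge\frac{2\ell}\rho\quad(s\ne s').
\]
For $a\le k$, define
\[
\alpha_a(u)=\sum_ss_a\max\{0,\,1-\rho\|u-u_s\|_2/\ell\}.
\]
The summands are nonzero on disjoint open balls.
Hence $|\alpha_a|\le1$ and $\alpha_a(u_s)=s_a$.
Splitting a segment at the boundaries of these balls shows that $\alpha_a$ is $(\rho/\ell)$-Lipschitz.
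Thus
\[
\cL(u,2a-1)=\ell(1-\alpha_a(u)),\qquad\cL(u,2a)=\ell(1+\alpha_a(u)),
\]
with $\cL(u,K)=\ell$ when $K$ is odd, is an admissible loss.

\paragraph{The distributions.}
Let $x_1,\dots,x_d$ have orthogonal features of norm $r$, and let $0<\eta\le1/2$.
For $\sigma\in\{\pm1\}^{d\times k}$ with rows $\sigma_j$, let $X$ be uniform on these points, and put
\[
P_\sigma(2a-1|x_j)=\frac{1+\eta\sigma_{ja}}K,\qquad P_\sigma(2a|x_j)=\frac{1-\eta\sigma_{ja}}K.
\]
When $K$ is odd, the last class has probability $1/K$.
For every $f$,
\[
R(f)=\ell-\frac{2\ell\eta}{Kd}\sum_{j,a}\sigma_{ja}\alpha_a(f(x_j)).
\]
The weights $w_y=r^{-2}\sum_j(u_{\sigma_j})_y\Phi(x_j)$ have norm at most $\Lambda$ and give $f(x_j)=u_{\sigma_j}$.
This member of $\cF$ minimizes the risk over all functions.
With $\hat\alpha_{ja}=\alpha_a(\hat f(x_j))$, it follows that
\begin{align}
\cE(\hat f)=\frac{2\ell\eta k}KV\ge\frac{C_L\eta}9V,\qquad V=\frac1{dk}\sum_{j,a}(1-\sigma_{ja}\hat\alpha_{ja})\in[0,2].\label{eq:V}
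\end{align}

\paragraph{The information in the answers.}
For a labeling $W$ with $\beta(W)\le\beta$, put $\bar W(z)=\frac1K\sum_yW(z|y)$ and $\Delta_a(z)=W(z|2a-1)-W(z|2a)$.
By Eq.\ \eqref{eq:trace},
\begin{align}
\sum_{a,z}\frac{\Delta_a(z)^2}{\bar W(z)}\le2\sum_{y,z}\frac{(W(z|y)-\bar W(z))^2}{\bar W(z)}=2K(K-1)\beta(W)\le2K^2\beta.\label{eq:info}
\end{align}
An answer at $x_j$ has law $\bar W+\frac\eta K\sum_a\sigma_{ja}\Delta_a$, which is at least $\bar W/2$.

Let $\mathbb P_\sigma$ be the joint law of the instances, all random seeds and the answers.
Let $\mathbb P_0$ be the corresponding law when the classes are uniform at every $x_j$.
Write $\sigma^{ja}$ for $\sigma$ with entry $(j,a)$ reversed.
Given the instances, the seeds and the past answers, the labeling $W_i$ is the same under all these laws.
Apply the chain rule for the Kullback--Leibler divergence, bound each conditional divergence by the $\chi^2$ divergence, and use Eq.\ \eqref{eq:info}.
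We obtain
\begin{align}
\sum_{j,a}\KL(\mathbb P_\sigma\|\mathbb P_{\sigma^{ja}})\le16\eta^2\beta n,\qquad
\E_\sigma\KL(\mathbb P_0\|\mathbb P_\sigma)\le4\eta^2\beta n.\label{eq:KL}
\end{align}
In the first inequality, round $i$ contributes only for the index $j$ with $X_i=x_j$, and the two answer laws differ by $\pm2\eta\Delta_a/K$.
In the second, $\sigma$ is uniform and the past is drawn from $\mathbb P_0$, so the cross terms vanish on averaging over $\sigma$.

\paragraph{The complexity term.}
Take $\eta=\min\{1/2,\sqrt{dk/(32\beta n)}\}$ and let $\sigma$ be uniform.
Pairing $\sigma$ with $\sigma^{ja}$ gives $\E[\sigma_{ja}\hat\alpha_{ja}]\le\E_\sigma\TV(\mathbb P_\sigma,\mathbb P_{\sigma^{ja}})$.
By Pinsker's inequality and Eq.\ \eqref{eq:KL}, the average of these quantities over $(j,a)$ is at most $\sqrt{8\eta^2\beta n/(dk)}\le1/2$.
Hence $\E V\ge1/2$.
Since $V\le2$, we have $\Pr\{V\ge1/4\}\ge1/7>\delta$.
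Moreover, $dk\ge(\rho Kr\Lambda)^2/(6C_L^2)$.
By Eq.\ \eqref{eq:V}, for some $\sigma$, with probability greater than $\delta$,
\begin{align}
\cE(\hat f)\ge c\min\bigl\{C_L,\ \rho Kr\Lambda/\sqrt{\beta n}\bigr\}.\label{eq:first}
\end{align}

\paragraph{The confidence term.}
Now take $\eta=\min\{1/2,\sqrt{\log(1/\delta)/(32\beta n)}\}$.
Consider two joint laws of a uniform $\sigma$ and the data.
Under $\mathbb P$ the data follow $\mathbb P_\sigma$, and under $\mathbb Q$ they follow $\mathbb P_0$.
Under $\mathbb Q$, the array $\hat\alpha$ is independent of $\sigma$, so $\mathbb Q\{V\ge1\}\ge1/2$ by symmetry.
Equation \eqref{eq:KL} and the data processing inequality give
\[
4\eta^2\beta n\ge\KL(\mathbb Q\|\mathbb P)\ge\frac12\log\frac1{\mathbb P\{V\ge1\}}-\log2.
\]
Thus $\mathbb P\{V\ge1\}\ge\delta^{1/4}/4>\delta$, because $\delta\le1/8$.
For some $\sigma$, with probability greater than $\delta$,
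\begin{align}
\cE(\hat f)\ge c\,C_L\min\bigl\{1,\sqrt{\log(1/\delta)/(\beta n)}\bigr\}.\label{eq:second}
\end{align}
Choosing the distribution that gives the larger of Eqs.\ \eqref{eq:first} and \eqref{eq:second} proves Eq.\ \eqref{eq:lower}.
\qed

\end{document}
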